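\documentclass[a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\arr}[1]{\mathord{!}#1}
\newcommand{\dsp}[1]{\mathord{?}#1}
\newcommand{\rnd}{\mathord{\circ}}
\newcommand{\opn}[1]{\mathord{\uparrow}_{#1}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\Bag}{\mathrm{Bag}}

\title{One Forbidden Pattern Suffices:\\
Undecidability for Communicating UML State Machines
with Reliable, Data-independent Event Pools}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
UML leaves open in which order a state machine takes events from its event
pool. Safety of communicating finite machines is undecidable for
first-in-first-out pools and decidable for unordered ones. We consider all
dispatch policies that are reliable (no event is refused, and a non-empty pool
can always dispatch) and data-independent (event arguments are not inspected).
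If such a policy excludes even one finite pattern of arrivals and dispatches,
then safety is undecidable for two non-deterministic finite machines, one of
them stateless. The two machines may use different policies of this kind. A
single machine suffices if its policy also always permits dispatching the
oldest event. Hence, among the reliable, data-independent policies given by
universal axioms, the unordered pool is the only one with decidable safety, and
the only one with a sound, complete and effective proof method.
\end{abstract}

\section{Introduction}

Rosenberger, Bensalem, Knapp and Roggenbach~\cite{RBKR} contribute to a
programme that seeks a common semantics and common proof tools for the diagrams
of the UML. They embed simple state machines into a hybrid modal logic,
translate this logic into \textsc{Casl}, and prove safety from a first-order
invariant. Their machines run alone. They postpone communication, and with it
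the event pool, as the most important missing feature. The framework was later
extended to communicating machines~\cite{RKR}.

Once machines communicate, a semantics has to say in which order pending events
are dispatched. The UML standard leaves this to the platform~\cite{UML}. A
loose algebraic specification suits this situation, since its axioms can state
just what the platform guarantees. Which guarantees can be stated without
losing complete verification?

The two extremes are classical. First-in-first-out (FIFO) pools make safety
undecidable~\cite{BZ,Pachl}. Unordered pools, or \emph{bags}, give Petri nets,
for which safety is decidable~\cite{Rackoff}. In between lie priorities,
bounded overtaking, several queues served in parallel, and far weaker
guarantees. A pool might, for instance, behave like a bag except that one
particular interleaving of a hundred events never occurs.

We show that every such guarantee leads to undecidability. Throughout, a
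dispatch policy accepts every event, can dispatch some event whenever one is
pending, and sees the names but not the arguments of events. It may depend on
the whole past, and it need not be computable. Call it \emph{ordering} if it
excludes some finite pattern of arrivals and dispatches. Our main result
(Thm.~\ref{thm:main}) is that safety is undecidable for every ring of at least
two non-deterministic finite machines whose policies are all ordering. All
machines but one can be stateless. A single machine sending to itself is enough
if its ordering policy always permits dispatching the oldest event. For
policies given by universal axioms this yields a dichotomy
(Thm.~\ref{thm:dichotomy}): for the bag, the invariant method of~\cite{RBKR} is
complete, and for any other policy no sound and effective method is.

The proof cannot rely on a fixed protocol, because nothing is known about the
policy beyond one missing pattern. Instead we let tokens circulate and ask
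which delays the policy can inflict on them. A non-deterministic machine can
insist on any delay that is possible. If further delays always remained
possible, it could assemble the excluded pattern. So at some point the policy
has no freedom left, and the machine can then recognise that a set of tokens is
empty. We prove this as a statement about schedulers (Thm.~\ref{thm:sched}),
which does not mention pools. Ramsey's theorem then shows that a ring of
ordering pools is a scheduler of the required kind.

The earlier decidability results we know concern particular channel types.
Safety becomes decidable when FIFO channels may lose messages~\cite{AJ}, also
when losses follow priorities~\cite{HSS}; other faults are studied
in~\cite{CFP,SY}. Topologies have been classified for perfect FIFO channels
mixed with lossy ones~\cite{CS} and with bags~\cite{CHS}. Di Giusto et
al.~\cite{DFLL} compare seven communication models, and Murty and
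Garg~\cite{MG} specify message orderings by forbidden configurations in order
to study their implementation. In contrast, our result quantifies over all
policies. Two ingredients of its simulation are borrowed. A bound on delays
yields a zero test, as in population protocols with cover times~\cite{MS}, and
many zero tests can be validated by one final check, as in lower bounds for
Petri nets~\cite{CLLLM}. The new step is to obtain the bound and the check from
an arbitrary excluded pattern.

Section~\ref{sec:background} recalls the classical results we use, and
Sect.~\ref{sec:machines} defines policies and networks.
Section~\ref{sec:schedulers} proves the theorem on schedulers, which
Sect.~\ref{sec:rings} applies to event pools. Section~\ref{sec:proving} draws
the consequences for proof methods and examines the hypotheses.
Section~\ref{sec:conclusions} lists open questions.

\section{Background on Counters, Nets, and Colourings}\label{sec:background}

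A \emph{two-counter machine} is a finite automaton with distinct initial and
final states whose edges are labelled $\mathsf{inc}_i$, $\mathsf{dec}_i$ or
$\mathsf{zero}_i$ for $i\in\{1,2\}$. The labels act on two counters over
$\mathbb{N}$, both initially $0$. A decrement needs a positive counter and
$\mathsf{zero}_i$ needs counter $i$ to be $0$. The machine \emph{halts} if it
can reach its final state with both counters $0$. Halting is
$\Sigma^0_1$-complete~\cite{Minsky}.

Whether a Petri net can reach a marking above a given one is decidable in
exponential space~\cite{Rackoff}. By Dickson's lemma~\cite{Dickson}, every
subset of $\mathbb{N}^n$ has finitely many minimal elements.

By Ramsey's theorem~\cite{Ramsey}, for all $c$ and $n$ there is an $L$ such
that every colouring of the three-element subsets of $\{1,\dots,L\}$ with $c$
colours is constant on the three-element subsets of some set of size $n$.

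\section{Communicating Simple UML State Machines}\label{sec:machines}

We fix a finite non-empty set $E$ of event names. We first describe what an
event pool may do, and then connect machines through such pools.

\subsection{Histories and Dispatch Policies}

A \emph{history} over a set of labels is a finite word of letters $\arr m$
(``$m$ arrives'') and $\dsp m$ (``$m$ is dispatched''). Here $m$ ranges over
\emph{occurrences}, each of which carries a label. No letter is repeated, and
$\dsp m$ appears only after $\arr m$. We identify histories that differ by a
label-preserving renaming of occurrences. An occurrence is \emph{pending} if it
has arrived but has not been dispatched. A \emph{pattern} is a history without
pending occurrences. A history \emph{contains} a pattern if the pattern results
from it by deleting some occurrences.

A \emph{policy} is a non-empty prefix-closed set $P$ of histories over $E$ such
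that for all $h\in P$:
\begin{description}
\item[(P1)] $h\,\arr m\in P$ for every fresh occurrence $m$ of any name;
\item[(P2)] if $h$ has a pending occurrence, then $h\,\dsp m\in P$ for some
$m$.
\end{description}
These conditions express reliability. By (P1) no event is refused. By (P2) no
event is lost, since the pool can be emptied when arrivals stop. Data
independence is built in, as histories do not record arguments. Any fixed
finite header that a pool inspects, such as a priority, can be made part of the
name.

A policy is \emph{ordering} if some pattern is contained in none of its
histories. It \emph{admits oldest-first} if in (P2) one can always take the
pending occurrence that arrived first. It is \emph{hereditary} if it is closed
under deleting occurrences. A policy defined by universal first-order axioms on
the names of occurrences and the order of their letters is hereditary, because
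such axioms pass to substructures.

The policy $\Bag$ consists of all histories. Every other hereditary policy is
ordering. Indeed, a hereditary policy that is not ordering has all patterns as
members, and every history is a prefix of a pattern.

\begin{example}\label{ex:policies}
The policy $\mathrm{Lanes}_q$ puts each arriving occurrence into any one of $q$
FIFO queues and dispatches the head of any of them. Thus $\mathrm{Lanes}_1$ is
FIFO. The policy is hereditary, admits oldest-first, and excludes
\[
  \arr m_0\,\arr m_1\cdots\arr m_q\,\dsp m_q\cdots\dsp m_1\,\dsp m_0\ .
\]
The same holds for the policy that dispatches any of the $q$ oldest pending
occurrences. Last-in-first-out (LIFO) dispatch is hereditary and ordering, and
so is a bag in which one name has priority over another. Every policy included
in an ordering policy is ordering, whether hereditary or not.
\end{example}

\subsection{Networks and Their Runs}

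We use simple state machines as in~\cite{RBKR}, extended by the sending of
events. All data are finite, so attributes, guards and effects can be compiled
into control states and transitions.

A \emph{network} consists of a finite set $D$ of data values and machines
$U_0,\dots,U_{r-1}$. An \emph{event} is a pair $e(z)$ with $e\in E$ and
$z\in D$. An \emph{output} is a finite sequence of events, each addressed to a
machine. A machine has finitely many control states, an initial state, an
initial output, and finitely many transitions $(c,e(z),o,c')$ with source $c$,
trigger $e(z)$, output $o$ and target $c'$. Machines may be non-deterministic.
They are \emph{input-enabled}: every state has a transition for every event. A
machine with one control state is \emph{stateless}. There is no environment, so
all events stem from outputs.

Let machine $U_i$ have a pool with policy $P_i$. A \emph{run} first delivers
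the initial outputs, in the order of the machines, and then takes finitely many
\emph{steps}. In a step, one machine dispatches a pending occurrence from its
pool and fires a transition triggered by it. The output of the transition
arrives, in order, at the addressed pools. The history of pool $i$ must lie in
$P_i$ at all times. The \emph{safety problem} asks, for a network and a set of
\emph{bad} control states, whether no run reaches a bad state. The policies are
fixed and are not part of the input.

For a directed graph $G$ on $\{0,\dots,r-1\}$, a \emph{$G$-network} is one in
which $U_i$ sends to $U_j$ only if $(i,j)$ is an edge of $G$. In a \emph{ring}
of length $r$, machine $U_i$ sends only to $U_{i+1}$, with indices modulo $r$.

\begin{example}\label{ex:lossy}
Let $\mathrm{Lossy}$ be the set of histories in which those occurrences that
are dispatched at all are dispatched in order of arrival. It violates (P2),
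because a skipped occurrence stays pending for ever. Its networks are lossy
channel systems, so safety is decidable~\cite{AJ}. Putting the skipped
occurrences into the second lane shows
\[
  \mathrm{Lanes}_1\subseteq\mathrm{Lossy}\subseteq\mathrm{Lanes}_2\ .
\]
Hence no computable construction yields networks that are unsafe under FIFO for
halting machines and safe under $\mathrm{Lanes}_2$ for all others. A proof for
$\mathrm{Lanes}_2$ has to use runs in which reordering does take place.
\end{example}

\section{Schedulers that Exclude a Pattern}\label{sec:schedulers}

In this section a finite controller meets tokens in an order chosen by a
scheduler. We show that any excluded pattern lets the controller count.

\subsection{Schedules and Controllers}

Fix a finite non-empty set $K$ of \emph{species}. A \emph{schedule} is a pair
$(X,w)$, where $X$ is a finite set of \emph{tokens}, each of some species, and
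$w\in X^*$. Every position of $w$ starts a \emph{wait} of the token at that
position. The wait ends at the next position holding the same token. If there
is none, the wait is \emph{open}. A wait has the species of its token.

A schedule \emph{shows} a pattern $h$ over $K$ if there is a strictly
increasing map from the letters of $h$ to positions of $w$ that, for each
occurrence $m$, sends $\arr m$ and $\dsp m$ to the start and the end of a wait
whose species is the label of $m$.

A \emph{scheduler} is a set $\Sch$ of schedules, closed under taking prefixes
of $w$, such that
\begin{description}
\item[(S1)] for every $n$ there is an $(X,w)\in\Sch$ in which $X$ has at least
$n$ tokens of each species;
\item[(S2)] for all $(X,w)\in\Sch$ and $x\in X$ there is a word $w'$ containing
$x$ with $(X,ww')\in\Sch$.
\end{description}
It \emph{excludes} a pattern if none of its schedules shows it. Condition (S2)
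only says that a token \emph{can} return. Its waits may still be arbitrarily
long.

A \emph{controller} has finite sets $Q$ of states and $\Gamma$ of colours, an
initial state $q_0$, an initial colour $\gamma_0$, a set of final states, and
rules $(q,k,\gamma)\to(q',\gamma')$. Initially every token has colour
$\gamma_0$. The controller reads $w$ from left to right. A rule as above lets
it read, in state $q$, a token of species $k$ and colour $\gamma$, move to
$q'$, and recolour the token with $\gamma'$. It \emph{accepts} $(X,w)$ if it
can read all of $w$ and end in a final state. We also use silent moves that
change only the state; they are eliminated as for finite automata. Controllers
are class memory automata~\cite{BS} without a local acceptance condition.

\begin{example}\label{ex:sched}
Take one species and let the tokens wait in two FIFO lanes, initially all in
the first. A step schedules the head of either lane and appends it to either
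lane. This is a scheduler. It never produces three nested waits, even if the
outermost one is allowed to be open, because two of them would share a lane.
\end{example}

For the rest of this section, $\Sch$ is a scheduler that excludes a pattern.

\subsection{Templates}

Templates describe how some tokens are delayed while many others keep moving. A
\emph{template} is a word over the letters $\rnd$, $\opn k$ for $k\in K$, and
$\arr y$, $\dsp y$, where $y$ ranges over \emph{roles}, each of some species. A
letter $\arr y$ appears at most once. A letter $\dsp y$ may appear any number
of times, but only after $\arr y$. A word is \emph{closed} if it has no letter
$\opn k$.

Let $n\ge1$. An \emph{$n$-realisation} of a template $t_1\cdots t_\ell$
consists of a schedule $(X,w)\in\Sch$, a factorisation $w=w_1\cdots w_\ell$
into possibly empty \emph{segments}, and a set of \emph{runners} in $X$, $n$ of
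each species, such that for all $i$:
\begin{itemize}
\item if $t_i=\rnd$, then every runner appears in $w_i$;
\item if $t_i=\dsp y$, then at least $n$ waits of the species of $y$ start in
the segment of $\arr y$ and end in $w_i$;
\item if $t_i=\opn k$, then at least $n$ open waits of species $k$ start in
$w_i$.
\end{itemize}
Nothing else is required of the segments. A template is \emph{feasible} if it
has an $n$-realisation for every $n$. Dropping runners turns an
$n$-realisation into an $n'$-realisation for any $n'\le n$. So an infeasible
template has no $n$-realisation once $n$ is large enough.

A pattern is a template if its occurrences are read as roles. The schedule of
any realisation then shows the pattern. An excluded pattern is therefore
infeasible. Below, subwords need not be contiguous.

\begin{lemma}\label{lem:closure}
\begin{enumerate}
\item The empty template is feasible, and so is every template that is a
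subword of a feasible template.
\item Let a feasible template have a factor $\arr y_1\cdots\arr y_i$ with roles
of one species, and let $y$ be a fresh role of that species. Replacing the
factor by $\arr y$, and each of $\dsp y_1,\dots,\dsp y_i$ by $\dsp y$, gives a
feasible template.
\item If $t$ is closed and feasible, then $t\,\rnd$ is feasible.
\item If $u$ and $v$ are closed and $u\,\opn k\,v$ is feasible, then
$u\,\arr y\,v\,\dsp y$ is feasible for a fresh role $y$ of species $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1)~The empty template is feasible by (S1) and prefix closure. For a non-empty
subword, join the segment of each deleted letter to that of the nearest
retained letter on its left, or on its right if there is none. Enlarging
segments preserves all conditions.

(2)~Join the segments of $\arr y_1,\dots,\arr y_i$.

(3)~By repeated use of (S2), append a segment containing all tokens of $X$.
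Waits that are not open are unaffected.

(4)~Append such a segment for $\dsp y$. The open waits that started in the
segment of $\opn k$ now end in the new segment.\qed
\end{proof}

\subsection{Traps}

We first find surroundings in which the runners can move for as long as we
like, but only boundedly many tokens of some species can stay behind for good.

\begin{lemma}\label{lem:end}
There are closed words $u$, $v$ and a species $k$ such that $u\,\rnd^j\,v$ is a
feasible template for all $j\ge0$, whereas $u\,\opn k\,v$ is infeasible.
\end{lemma}

\begin{proof}
For a word $h=h_1\cdots h_\ell$ put
$h^{[j]}=\rnd^j h_1\rnd^j\cdots h_\ell\,\rnd^j$. Choose a shortest pattern $h$
such that $h^{[i]}$ is infeasible for some $i$. One exists, as an excluded
pattern qualifies with $i=0$. By Lem.~\ref{lem:closure}(1,3), $h$ is not empty.
Its last letter is a dispatch, so $h=f\,\arr y\,g\,\dsp y$. Let $k$ be the
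species of $y$, and let $u=f^{[i]}$ and $v=g^{[i]}$.

The pattern $fg$ is shorter than $h$, so $(fg)^{[2i+j]}$ is feasible for every
$j$. Hence its subword $u\,\rnd^j\,v$ is feasible. If $u\,\opn k\,v$ were
feasible, then by Lem.~\ref{lem:closure}(4,3) so would be
$u\,\arr y\,v\,\dsp y\,\rnd^i=h^{[i]}$.\qed
\end{proof}

Next we prevent tokens from staying behind for a while and then returning. This
has to work arbitrarily often in one schedule. Fix $u$, $v$ and $k$ as in
Lem.~\ref{lem:end}. A \emph{pump} is a triple $(a,d,b)$ of closed words such
that
\begin{itemize}
\item $u$ is a prefix of $a$ and $v$ is a suffix of $b$;
\item $d$ contains $\rnd$ and no letter of the form $\arr y$;
\item $a\,d^j\,b$ is a feasible template for all $j\ge0$.
\end{itemize}
The triple $(u,\rnd,v)$ is a pump. If $(a,d,b)$ is a pump, then so are
$(ad,d,b)$ and $(a,d^j,db)$ for all $j\ge1$.

\begin{lemma}\label{lem:pump}
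There are a pump $(a,d,b)$ and a fresh role $y$ such that
$a\,\arr y\,d\,\dsp y\,b$ is infeasible.
\end{lemma}

\begin{proof}
Suppose not. We show first that, for every fresh role $y$,
\begin{equation}\label{eq:fan}
  \text{if $(a,d,b)$ is a pump, then so is $(a\,\arr y,\ d\,\dsp y,\ b)$.}
\end{equation}
Let $y_1,y_2,\dots$ be fresh roles of the species of $y$. Applied to the pumps
$(a,d^j,db)$, the assumption makes $a\,\arr y_1\,d^j\,\dsp y_1\,d\,b$ feasible
for all $j\ge1$. The case $j=0$ follows by Lem.~\ref{lem:closure}(1). Thus
$(a\,\arr y_1,\ d,\ \dsp y_1\,d\,b)$ is a pump. Repeating this argument shows
that, for every $i\ge1$,
\[
  (a\,\arr y_1\cdots\arr y_i,\quad d,\quad
   \dsp y_i\,d\cdots\dsp y_1\,d\,b)
\]
is a pump. In particular
$a\,\arr y_1\cdots\arr y_i\;d\,\dsp y_i\cdots d\,\dsp y_1\;d\,b$ is feasible.
Delete the last copy of $d$ and merge the roles by Lem.~\ref{lem:closure}(2).
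Then $a\,\arr y\,(d\,\dsp y)^i\,b$ is feasible. The case $i=0$ is again a
subword, and (\ref{eq:fan}) follows.

Now let $h$ be an excluded pattern, with roles distinct from those of $u$ and
$v$. For each prefix $h'$ of $h$ we construct a pump $(a,d,v)$ such that $h'$
is a subword of $a$, and $d$ contains $\dsp y$ whenever $h'$ contains $\arr y$.
Start with $(u,\rnd,v)$. If the next letter of $h$ is $\arr y$, pass to
$(a\,\arr y,\ d\,\dsp y,\ v)$ by (\ref{eq:fan}). If it is $\dsp y$, pass to
$(ad,d,v)$. In the end $h$ is a subword of the feasible template $av$. So $h$
is feasible, a contradiction.\qed
\end{proof}

Fix a pump $(a,d,b)$ and a role $y$ as in Lem.~\ref{lem:pump}, and let $k'$ be
the species of $y$. The template $a\,\opn k\,b$ is infeasible, since it has the
subword $u\,\opn k\,v$. So for some $N\ge1$:
\begin{description}
\item[(T1)] $a\,d^j\,b$ is feasible for all $j$;
\item[(T2)] $a\,\opn k\,b$ has no $N$-realisation;
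\item[(T3)] $a\,\arr y\,d\,\dsp y\,b$ has no $N$-realisation.
\end{description}
We call $(a,d,b,k,k',N)$ a \emph{trap}. It is a finite object that depends only
on $\Sch$.

\begin{example}
For the scheduler of Ex.~\ref{ex:sched}, conditions (T1)--(T3) hold with $N=1$
and
\[
  a=\arr y_1\,,\qquad d=\rnd\rnd\,,\qquad
  b=\dsp y_1\,\arr y_2\,\rnd\rnd\,\dsp y_2\ .
\]
For (T1), keep $n$ runners in the first lane and $n$ other tokens in the
second. The segments of $\rnd\rnd$ enclose a whole wait of a runner, so a
realisation in (T2) or (T3) would have three nested waits. Intuitively, $y_1$
blocks the second lane, and $y_2$ checks at the end that nothing was left
behind in it.
\end{example}

\subsection{Representing Counter Machines by Controllers}

Condition (T2) forces tokens to return eventually. Condition (T3) forbids them
to return after missing a whole copy of $d$. Both tolerate fewer than $N$
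exceptions, so we count in multiples of $N$. They may concern different
species, so we keep the sum of the counters a second time, in tokens of
species~$k$.

\begin{theorem}\label{thm:sched}
Let $\Sch$ be a scheduler that excludes a pattern. From a two-counter machine
$M$ one can compute a controller that accepts some schedule in $\Sch$ if, and
only if, $M$ halts.
\end{theorem}

\begin{proof}
Fix a trap for $\Sch$; it is a constant of the reduction. A colour has three
independent components: a \emph{mark}, a \emph{badge} and a \emph{value}.
Initially a token has no mark, no badge and the value $\mathsf{free}$. The
controller runs a monitor and a simulator together.

\smallskip\noindent\emph{The monitor} guesses a word $a\,d^j\,b$ with $j\ge1$,
letter by letter, and a matching factorisation of its input. It stores only its
position in $a$, $d$ or $b$. It leaves a letter by a silent move, which is
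allowed once the requirement of that letter is met.
\begin{itemize}
\item Whenever a token is read, its mark is overwritten. The new mark is $y'$
if the current letter is $\arr y'$, and none otherwise. The letter $\arr y'$
has no requirement.
\item A letter $\dsp y'$ requires that, at least $N$ times, a token of the
species of $y'$ is read that carries the mark $y'$. Since $d$ has no letter
$\arr y'$, there is only one segment for $\arr y'$. So these readings are
exactly the ends of waits of that species starting in that segment.
\item During the first $\rnd$, the monitor chooses $N$ tokens of each species
as it reads them and gives them pairwise different, permanent badges. Every
$\rnd$ requires that all these $N\cdot|K|$ tokens are read in its segment.
\end{itemize}
Thus, on a schedule in $\Sch$, the monitor can finish with a given
factorisation exactly if this factorisation belongs to an $N$-realisation of
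$a\,d^j\,b$. The part of the input matched by one copy of $d$ is a
\emph{period}.

\smallskip\noindent\emph{The simulator} uses the values $\mathsf{free}$, $1$,
$2$ and $\mathsf{sum}$. It follows a path of $M$ from the initial to the final
state, one edge per period.
\begin{itemize}
\item For $\mathsf{inc}_i$ it changes exactly $N$ tokens of species $k'$ from
$\mathsf{free}$ to $i$, and exactly $N$ tokens of species $k$ from
$\mathsf{free}$ to $\mathsf{sum}$.
\item For $\mathsf{dec}_i$ it changes exactly $N$ tokens from $i$ to
$\mathsf{free}$, and exactly $N$ tokens from $\mathsf{sum}$ to $\mathsf{free}$.
\item For $\mathsf{zero}_i$ it rejects if it reads a token of value $i$ during
the period.
\end{itemize}
It changes no other values. In the segments of $b$ it rejects if it reads a
token of value $\mathsf{sum}$. The controller accepts if both parts finish.

\smallskip\noindent\emph{Suppose that $M$ halts} in $j$ steps. By (T1) there is
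a $2jN$-realisation of $a\,d^j\,b$. Let the monitor follow its factorisation
and give badges to runners. Let the simulator follow the halting computation
and change the values of runners only. Every runner appears in every period,
since $d$ contains $\rnd$, and there are enough runners for $j$ increments even
if $k=k'$. So all required changes can be made. During a test
$\mathsf{zero}_i$ no token has value $i$, and after the last period no token
has value $\mathsf{sum}$. The controller accepts.

\smallskip\noindent\emph{Suppose that the controller accepts} a schedule in
$\Sch$. The monitor provides an $N$-realisation of $a\,d^j\,b$. At each period
boundary there are $n_1,n_2\in\mathbb{N}$ such that $Nn_i$ tokens have value
$i$ and $N(n_1+n_2)$ tokens have value $\mathsf{sum}$. These numbers start at
$0$ and follow the increments and decrements of the simulated path. It remains
to show that they end at $0$ and that all zero tests are correct.

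Assume $n_1+n_2>0$ after the last period. Then at least $N$ tokens of species
$k$ have value $\mathsf{sum}$. Each of them was read in some period, and none
is read in the segments of $b$. So each has an open wait that starts in a
period. Joining all periods into a single segment gives an $N$-realisation of
$a\,\opn k\,b$, contrary to (T2). Hence $n_1=n_2=0$ after the last period.

Now assume that a period simulates $\mathsf{zero}_i$ while $n_i>0$. Then at
least $N$ tokens of species $k'$ have value $i$. Each of them was read in an
earlier period, and none is read in this one. Each is read in a later period,
because no token has value $i$ after the last period. Join the earlier periods
into a segment for $\arr y$ and the later periods into a segment for $\dsp y$.
Keep the segments of $a$, of $b$ and of the period in question. This is an
$N$-realisation of $a\,\arr y\,d\,\dsp y\,b$, contrary to (T3).

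The simulated path is therefore a halting computation of $M$.\qed
\end{proof}

Theorem~\ref{thm:sched} can also be read as a result on parameterised
verification. The tokens are finite-state threads that take atomic steps on a
finite shared memory. If threads are scheduled arbitrarily, safety for all
numbers of threads is decidable~\cite{GS}. Under any scheduler in our sense
that excludes a pattern, it is undecidable.

\section{From Rings of Event Pools to Schedulers}\label{sec:rings}

Let $P_0,\dots,P_{r-1}$ be ordering policies. If $r=1$, assume that $P_0$
admits oldest-first. We let tokens travel around a ring of length $r$ and let
$U_0$ act as their controller.

Put $K=E^r$. A species $k=(k_0,\dots,k_{r-1})$ prescribes the event name that a
token bears in each pool. Given a controller $C$ with colours $\Gamma$, define
the ring $R_C$ with data values $K\times\Gamma$ as follows. A token of species
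$k$ and colour $\gamma$ in pool $i$ is the event $k_i(k,\gamma)$. Machine $U_i$
\emph{passes it on} by sending $k_{i+1}(k,\gamma)$ to $U_{i+1}$.
\begin{itemize}
\item Each $U_i$ with $i\ge1$ is stateless, has empty initial output, and
passes on every token.
\item The initial output of $U_0$ is one token of each species, with colour
$\gamma_0$. In its initial state $\mathsf{grow}$, machine $U_0$ passes on the
dispatched token and sends one new token of each species, again with colour
$\gamma_0$. It then either stays in $\mathsf{grow}$ or enters the initial state
of $C$.
\item In a state of $C$, machine $U_0$ may apply a rule of $C$ to the
dispatched token and pass it on with its new colour. It may also pass it on
unchanged and enter a state $\mathsf{sink}$, where it stays and passes on all
tokens.
\end{itemize}
Transitions depend only on the argument of the trigger, so all machines are
input-enabled. The bad states are the final states of $C$.

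A \emph{token run} is a run of $R_C$ in which we forget colours and control
states, but remember when $U_0$ leaves $\mathsf{grow}$. The set of token runs
does not depend on $C$, because the policies do not see colours and every
dispatched token is passed on. A token run in which $U_0$ has left
$\mathsf{grow}$ has a schedule $(X,w)$. Here $X$ is the set of all tokens
created, and $w$ lists the tokens that $U_0$ dispatches after leaving
$\mathsf{grow}$. Let $\Sch$ be the set of these schedules.

\begin{lemma}\label{lem:ring}
$\Sch$ is a scheduler, and $R_C$ can reach a bad state if, and only if, $C$
accepts a schedule in $\Sch$.
\end{lemma}

\begin{proof}
We claim that every token run can be continued until $U_0$ dispatches any given
token $x$. Let $r\ge2$ and let $x$ be in pool $i$. Steps of $U_i$ add nothing
to pool $i$. By (P2) and (P1) they can therefore be repeated until pool $i$ is
empty, and then $x$ is in pool $i+1$. Continue around the ring until $x$ has
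left pool $0$. For $r=1$, keep dispatching the oldest occurrence. Only finitely
many are older than that of $x$.

The claim gives (S2). It also lets $U_0$ take any number of steps in
$\mathsf{grow}$, which gives (S1). Truncating token runs gives prefix closure.

A run of $R_C$ ending in a bad state yields an accepting computation of $C$ on
its schedule. Conversely, take a token run and an accepting computation of $C$
on its schedule. Colour the token run according to this computation. The pool
histories do not change, so this is a run of $R_C$, and it ends in a bad
state.\qed
\end{proof}

Machine $U_0$ sees the combined reordering of all $r$ pools. The next lemma
shows that, even together, they cannot imitate a bag.

\begin{lemma}\label{lem:ramsey}
$\Sch$ excludes a pattern.
\end{lemma}

\begin{proof}
For each pool $s$ choose a pattern $p_s$ contained in no history of $P_s$. Let
$\ell$ be the largest number of letters of any $p_s$. Take $L$ from Ramsey's
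theorem for $r^{|K|}$ colours and size $2\ell+1$. Let $H$ be a pattern over $K$
with one occurrence $m_{ijk}$ of label $k$ for all $1\le i<j\le L$ and
$k\in K$. We arrange it as $H=H_1\cdots H_L$, where $H_l$ lists the letters
$\dsp m_{ilk}$ and $\arr m_{ljk}$ in some order.

Suppose that the schedule of a token run shows $H$. The letters of $H$ then
correspond to distinct steps of $U_0$. Choose instants
$\tau_1<\dots<\tau_{L+1}$, none of them within a step, such that the steps for
$H_l$ lie between $\tau_l$ and $\tau_{l+1}$. Each $m_{ijk}$ corresponds to one
trip of a token through the pools $1,\dots,r-1,0$. This trip contributes one
occurrence, with name $k_s$, to each pool $s$.

For $i<l<j$ the trip $m_{ijk}$ is under way at $\tau_l$. Colour $\{i,l,j\}$
with the function that maps each $k\in K$ to the pool holding this trip's token
at $\tau_l$. There are $i_1<\dots<i_{2\ell+1}$ all of whose three-element
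subsets have the same colour $f$. Write $\theta_g$ for $\tau_{i_g}$.

There is a pool $s$ such that every name in $E$ equals $k_s$ for some $k$ with
$f(k)=s$. Otherwise, choose for each $s$ a name $e_s$ that is not of this form.
The species $k=(e_0,\dots,e_{r-1})$ then gives a contradiction for $s=f(k)$.

We find $p_s$ in the history of this pool $s$. Consider an occurrence of $p_s$
with name $e$ whose letters have positions $g<g'$. Choose $k$ with $f(k)=s$ and
$k_s=e$, and take the trip $m_{ijk}$ with $i=i_{2g}$ and $j=i_{2g'}$. It starts
after $\theta_{2g}$ and ends before $\theta_{2g'+1}$. By the choice of $k$, its
token is in pool $s$ at both $\theta_{2g+1}$ and $\theta_{2g'-1}$. So it
arrives at pool $s$ between $\theta_{2g-1}$ and $\theta_{2g+1}$, and is
dispatched from pool $s$ between $\theta_{2g'-1}$ and $\theta_{2g'+1}$.

In this way the $g$-th letter of $p_s$ is matched by an arrival or dispatch
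between $\theta_{2g-1}$ and $\theta_{2g+1}$, for every $g$. These intervals are
disjoint and increase with $g$. Hence the history of pool $s$ contains $p_s$, a
contradiction.\qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $P_0,\dots,P_{r-1}$ be ordering policies, where either $r\ge2$, or $r=1$
and $P_0$ admits oldest-first. Then safety of rings of length $r$ with these
policies is $\Pi^0_1$-hard, even if $U_1,\dots,U_{r-1}$ are stateless.
\end{theorem}

\begin{proof}
By Lems.~\ref{lem:ring} and~\ref{lem:ramsey}, Thm.~\ref{thm:sched} applies to
$\Sch$. Given a two-counter machine $M$, compute its controller $C$ and then
$R_C$. By Lem.~\ref{lem:ring}, $R_C$ is safe if, and only if, $M$ does not
halt.\qed
\end{proof}

\section{Proving Safety of Communicating State Machines}\label{sec:proving}

The method of~\cite{RBKR} proves safety from an \emph{inductive invariant}: a
first-order property of single configurations that holds initially, is
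preserved by steps, and rules out bad states. We now determine when this
method, or any other, can be complete for networks.

\subsection{The Dichotomy}

\begin{theorem}\label{thm:dichotomy}
Let all machines use one hereditary policy $P$. Let $G$ be a finite directed
graph that has a cycle of length at least two, or that has a self-loop while
$P$ admits oldest-first. The following are equivalent:
\begin{enumerate}
\item $P=\Bag$;
\item safety of $G$-networks is decidable;
\item the safe $G$-networks are recursively enumerable.
\end{enumerate}
For $\Bag$, safety is decidable in exponential space. Every safe network then
has an inductive invariant that is a Boolean combination of statements
``$U_i$ is in state $c$'' and ``pool $i$ holds at least $n$ copies of $e(z)$''.
\end{theorem}

\begin{proof}
The claims for $\Bag$ follow by a standard argument. The network is a Petri net
with one place for each control state and one for each pair of a pool and an
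event. Reaching a bad state is a coverability question. For each tuple of
control states, the pool contents from which a bad state is reachable form an
upward-closed set of vectors. By Dickson's lemma it has finitely many minimal
elements. So the configurations from which no bad state is reachable are
defined by a formula of the stated form. If the network is safe, this formula
is an inductive invariant.

Thus (1) implies (2), and (2) implies (3). If $P\ne\Bag$, then $P$ is ordering
because it is hereditary. Apply Thm.~\ref{thm:main} to a simple cycle or
self-loop of $G$ as provided by the hypothesis, with all other machines idle.
Safety is $\Pi^0_1$-hard, so (3) fails.\qed
\end{proof}

Condition (3) holds whenever there is a sound and complete proof method with
mechanically checkable proofs. So for a hereditary policy other than the bag,
no effective encoding into \textsc{Casl} lets a first-order prover establish
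exactly the true safety statements, whatever recursively enumerable stock of
induction axioms is added.

If $G$ is acyclic, induction along a topological order gives a computable bound
on the length of runs, since every step consumes an event. Safety is then
decidable whenever membership in $P$ is. Hence, for a decidable hereditary
policy $P$ and a graph $G$ without self-loops, \emph{safety of $G$-networks is
decidable if, and only if, $P=\Bag$ or $G$ is acyclic}.

\subsection{The Role of the Hypotheses}

The bag shows that Thm.~\ref{thm:main} needs an excluded pattern. It also fails
under each of the following changes.
\begin{itemize}
\item \emph{Without (P1).} FIFO pools of bounded capacity give finite-state
networks.
\item \emph{Without (P2).} The set $\mathrm{Lossy}$ of Ex.~\ref{ex:lossy}
satisfies (P1) and excludes a pattern, but has decidable safety.
\item \emph{One machine without oldest-first.} A single machine with a LIFO
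pool is a pushdown system.
\item \emph{One bag in the ring.} Let $r=2$, let $P_0=\Bag$, and let $P_1$ be
FIFO; cf.~\cite{CHS}. Any run can be rearranged so that $U_1$ takes each of its
steps as soon as the trigger is sent, since events then only reach the bag
earlier. The events that $U_1$ never dispatches form a suffix of its input and
can be dropped. A bounded FIFO pool therefore suffices, and safety reduces to
coverability.
\end{itemize}

Finally, the reduction has to depend on the policy. If $q\ge|E|\cdot|D|$, then
$\mathrm{Lanes}_q$ can reserve a lane for each event, and the network reaches
the same control states as under $\Bag$. A single reduction that worked for all
ordering policies would therefore work for $\Bag$ as well, which is impossible.

\section{Conclusions and Future Work}\label{sec:conclusions}

Among reliable, data-independent event pools specified by universal axioms,
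only the bag allows complete verification of communicating finite state
machines. Weakening FIFO order does not restore decidability as long as one
pattern remains excluded. A verification tool for such machines has to bound
the pools, allow losses, forget the order altogether, restrict the networks, or
accept incompleteness.

Several questions remain. Our proof shows that a trap exists, but does not
compute it from the axioms of a policy. The controller is non-deterministic,
and we do not know whether deterministic machines suffice for every ordering
policy. Nor do we know whether Thm.~\ref{thm:main} extends to policies that
inspect all event arguments. It is also open which policies have decidable
safety for a single machine that sends to itself. Among hereditary policies
that admit oldest-first, Thm.~\ref{thm:dichotomy} leaves only the bag, but LIFO
shows that there are further cases.

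\end{document}
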